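# A sharp dimension threshold for bootstrapping regularized k-means clustering of Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** The regularized k-means clustering of Sun, Wang and Fang places an adaptive group lasso penalty on the cluster centers and is tuned by a bootstrap estimate of clustering instability. This article finds the dimension at which this bootstrap breaks down. We consider global minimizers, penalties $\lambda=n^{-a}$ with $a>1/2$, and mean-zero Gaussian location mixtures with identity covariance, a fixed number of informative variables and $\log p=n^{o(1)}$. Once $p$ is a large enough multiple of $n\log\log n/\log n$, the fit to a bootstrap sample forms clusters out of frequently repeated observations. We determine their number and size. If $a<1$ and the population optimum is unique and nondegenerate, the bootstrap fit discards every noise variable below an explicit threshold and keeps almost all of them above it, although the fit to the original sample discards them whenever $p=o(n)$. For two clusters, such an optimum, and a finite grid of exponents on both sides of $a=1$, the same threshold separates success from failure of the tuned procedure on this scale.

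**AMS 2000 subject classifications:** Primary 62H30; secondary 62G09.

**Keywords and phrases:** Bootstrap, diverging dimension, k-means, phase transition, stability, variable selection.

## 1. Introduction

Clustering high-dimensional data requires deciding which variables to use. The regularized k-means clustering of Sun, Wang and Fang [12] makes this decision through a group lasso penalty whose weights come from a preliminary k-means fit. The penalty $\lambda$ and the number of clusters $K$ are chosen by comparing fits to bootstrap samples. The theory in [12] concerns prespecified tuning parameters and $p=o(n^{1/3})$, and it leaves open whether tuning $K$ and $\lambda$ together is consistent. It is natural to ask how far the dimension can grow when the tuning step is included.

Two lines of earlier work bear on this question. The first concerns the estimator and its tuning. Levrard [8] proved oracle inequalities for weighted lasso k-means with a prespecified penalty, allowing $p=o(n)$ for a truncated version of the adaptive weights. Consistency results for choosing $K$ by stability without a penalty appear in [13, 4], and limitations of stability are described in [1, 5]. In the simulations of [11], stability tuned a related penalty poorly when $p$ was large. The second line concerns resampling. Hennig [6] cautioned that repeated points can act as small clusters. El Karoui and Purdom [3] showed that the bootstrap distorts covariance spectra when $p$ is proportional to $n$, and the influence of the largest multipliers on the extreme eigenvalues is studied in [2]. To our knowledge, no dimension threshold has been established for bootstrapped k-means, with or without a penalty.

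In this article, we obtain such a threshold, with its constant, for global minimizers under Gaussian location mixtures with a fixed signal. The threshold has order $n\log\log n/\log n$, so the bootstrap fails while $p/n\to0$ and the estimator itself is still accurate. The adaptive weights split the failure into two stages. First the repeated observations capture a center of the preliminary fit, and the resulting weights stop removing noise variables. In a larger dimension they capture centers of the regularized fit as well. Eventually, for $\lambda=n^{-a}$ with $1/2<a<1$, the estimated instability equals $n^{1+o(1)}\lambda^2$ whatever the mixture. As a consequence, joint tuning over a grid that contains a penalty polynomially smaller than $1/n$ is not selection consistent throughout the range $p=o(n)$.

Section 2 describes the model and the procedure. Section 3 characterizes the fit to a bootstrap sample, and section 4 gives the order of the estimated instability. Section 5 treats the tuned procedure, and section 6 contains a discussion. The assumptions and proofs are collected in the Appendix.

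## 2. Regularized k-means clustering and its tuning

Let $X_1,\ldots,X_n$ be a sample from the law $P$ of $X=M+\epsilon$, where $\epsilon\sim N(0,I_p)$. The vector $M$ is bounded, has mean zero, is independent of $\epsilon$, and vanishes outside the first $p_0$ coordinates. Its law is fixed. The other $p-p_0$ coordinates are the noise variables.

We encode a sample by weights $w$ and write $P_w=n^{-1}\sum_iw_i\delta_{X_i}$. The original sample has $w_i=1$. A bootstrap sample has multinomial $(n;1/n,\ldots,1/n)$ weights, independent of the data.

For centers $C=(C_1,\ldots,C_K)$, let $C_{(j)}=(C_{1j},\ldots,C_{Kj})^T$ and
$$f_C(x)=\max_k\{2\langle x,C_k\rangle-\|C_k\|^2\}=\|x\|^2-\min_k\|x-C_k\|^2 .$$
The terms in the maximum are called scores. The preliminary fit $\widetilde C$ maximizes $P_wf_C$, and the regularized fit $\widehat C$ maximizes
$$V(C)=P_wf_C-\sum_{j=1}^p\lambda_j\|C_{(j)}\|,\qquad \lambda_j=\lambda/\omega_j,\quad \omega_j=\|\widetilde C_{(j)}\| .$$
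This is equivalent to criterion (6) of [12]. As in that display, the sample is not recentered. Both fits are global optima computed from the same weighted sample, and ties are resolved by a measurable rule that uses only that sample. The fit assigns each $x$ to a nearest center, with label $\psi(x)$, and it keeps variable $j$ if $\widehat C_{(j)}\ne0$.

Two assignments disagree on a pair of points if exactly one of them puts the points together. Let $d(\psi_1,\psi_2)$ be the probability of disagreement on two independent draws from $P$. Write $D$ for this distance between fits to two independent samples of size $n$, so that $ED$ is the instability of [12]. Its bootstrap counterpart $\widehat S=\widehat S(K,\lambda)$ is obtained by fitting two bootstrap samples and taking the proportion of pairs in a third on which the fits disagree.

**Algorithm 1** (Tuning scheme of [12]).

Step 1. Compute $B$ replicates of $\widehat S(K,\lambda)$ for $2\le K\le K_{\max}$ and each candidate $\lambda$.

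Step 2. For each $\lambda$, find the $K$ that minimizes $\widehat S$ in the most replicates. Let $\widehat K$ be the most frequent of these values.

Step 3. Let $\widehat\lambda$ minimize $\widehat S(\widehat K,\cdot)$ in the most replicates, and fit the original sample with $(\widehat K,\widehat\lambda)$.

Throughout, $\lambda=n^{-a+o(1)}$ with $a>1/2$, and $a=\infty$ stands for $\lambda=0$. Put
$$\theta=\min(2a-1,1),\qquad \ell_n=\frac{\log n}{\log\log n},\qquad \gamma_n=\frac{p\,\ell_n}{n}.$$
Statements involving $\gamma$ assume that $\gamma_n\to\gamma\in[0,\infty]$. The abbreviation w.h.p. means with probability tending to one, over both the data and the resampling. Positive constants $c$, and those implicit in $\lesssim$, do not depend on $n$ and may change from line to line.

## 3. Regularized k-means clustering of a bootstrap sample

Let $G_k$ be the maximum of $Pf_C$ over $k$ centers, which is the variance explained by the best $k$ clusters. The maximum is attained, and $0=G_1<G_2<\cdots$ because $P$ has infinite support; see [10]. A rotation of the noise variables moves any $K$ centers into the first $p_0+K$ coordinates, so $G_1,\ldots,G_K$ do not depend on $p$. Define
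$$\mathcal K(t)=\mathop{\rm argmax}_{1\le k\le K}(G_k-tk),\qquad \mathcal K(\infty)=\{1\},\qquad \tau_K=\min_{k<K}\frac{G_K-G_k}{K-k}.$$
Then $\mathcal K(t)=\{K\}$ for $t<\tau_K$, and $K\notin\mathcal K(t)$ for $t>\tau_K$. Also $\tau_2=G_2$.

**Lemma 3.1.** *For $k\ge2$, $G_k\le(k-1)G_2$. The inequality is strict for $k\ge3$ if the optimal pair of centers is unique.*

To see this, let $q_l$ be the cell probabilities of an optimal $k$-tuple. Its centers $C_l$ are the cell means, so $G_k=\sum_lq_l\|C_l\|^2$. Separating cell $l$ from its complement explains variance $q_l\|C_l\|^2/(1-q_l)\le G_2$. Multiplying by $1-q_l$ and summing gives the inequality. Equality would make each of the $k$ distinct centers a member of an optimal pair.

It follows that $\tau_K\le G_2$, that $\mathcal K(t)=\{1\}$ for $t>G_2$, and that $1\notin\mathcal K(t)$ for $t<G_2$.

Let $A_k=\{i:w_i>0,\ \psi(X_i)=k\}$. The weight of this cluster and the average multiplicity of its draws are
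$$\pi_k=\frac1n\sum_{i\in A_k}w_i,\qquad \rho_k=\frac{\sum_{i\in A_k}w_i^2}{\sum_{i\in A_k}w_i}.$$

**Theorem 1.** *Under Assumptions (i) and (ii) in the Appendix, w.h.p. there are $\kappa\in\mathcal K(\theta\gamma)$ and a labeling of the bootstrap fit with the following properties.*

*(a) For $k\le\kappa$, $\pi_k\ge c$. If $\gamma<\infty$, these centers satisfy $\|\widehat C_k\|\le1/c$ and $Pf_{(\widehat C_1,\ldots,\widehat C_\kappa)}=G_\kappa-o_p(1)$.*

*(b) For $k>\kappa$,*
$$\pi_k=n^{-\theta+o_p(1)},\qquad \rho_k=\{\theta+o_p(1)\}\ell_n,\qquad \|\widehat C_k\|^2\ge c\gamma_n/\pi_k .$$

*For the original sample with $p=o(n)$, all conclusions of (a) hold with $\kappa=K$.*

Theorem 1 says that resampling charges a price $\theta\gamma$ for each population cluster. The fit thus solves a population version of the DP-means problem [7] with at most $K$ clusters, and gives its unused centers to repeated observations.

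The price has a simple explanation. A group of $b$ observations, each drawn $r$ times, has weight $rb/n$ and a mean of squared length about $p/b$. It explains variance $rp/n$, whatever $b$ is. Once the preliminary fit has been captured, most $\omega_j$ are $n^{o(1)}$, so the penalty on this mean is about $\lambda p/\sqrt b$. This is affordable when $b$ exceeds $n^2\lambda^2$, and groups of that size exist for $r$ up to $\theta\ell_n$.

## 4. Bootstrap estimate of clustering instability

We first record the range in which variable selection succeeds. Assumption (iii) requires the population optimum $\bar C$ to be unique and nondegenerate. The statement for the original sample serves as a benchmark. It is close in spirit to [8] and uses standard methods.

**Theorem 2.** *Suppose Assumptions (i)–(iii) hold and $a<1$. Consider the original sample with $p=o(n)$, or a bootstrap sample with $\gamma<\tau_K$. Then w.h.p. $\widehat C_{(j)}=0$ for all $j>p_0$, and $\|\widehat C-\bar C\|\le n^{-1/2+o(1)}$ after relabeling. Moreover, $D\le n^{-1/2+o_p(1)}$ in the first case and $\widehat S\le n^{-1/2+o_p(1)}$ in the second.*

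The next theorem shows that the constant $\tau_K$ cannot be increased.

**Theorem 3.** *Suppose Assumptions (i) and (ii) hold and $\gamma>0$.*

*(a) If $\gamma>\tau_K$ or $a>1$, the bootstrap fit keeps $p-o_p(p)$ variables. If $a>1$, so does the fit to the original sample.*

*(b) If $\theta\gamma<G_2$, and either $\gamma>\tau_K$ or $a>1$, then $\widehat S=n^{-o_p(1)}$. If $a>1$ and $\gamma<\infty$, then $D=n^{-o_p(1)}$.*

*(c) If $\theta\gamma>G_2$, then $\widehat S=n^{1-2a+o_p(1)}$ for $a<1$, and $\widehat S\le n^{-1+o_p(1)}$ for $a\ge1$.*

Table 1 combines the two theorems. Beyond the threshold, the bootstrap reverses the ranking of the penalties that select variables and those that do not.

TABLE 1. *Orders of $D$ and $\widehat S$, up to factors $n^{o_p(1)}$, for $K=2$ and $0<\gamma<\infty$ under Assumptions (i)–(iii)*

| Penalty | Dimension | $D$ | $\widehat S$ |
|---|---|---|---|
| $1/2<a<1$ | $\gamma<G_2$ | $\le n^{-1/2}$ | $\le n^{-1/2}$ |
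| | $G_2<\gamma<G_2/(2a-1)$ | $\le n^{-1/2}$ | $1$ |
| | $\gamma>G_2/(2a-1)$ | $\le n^{-1/2}$ | $n\lambda^2$ |
| $a>1$ | $\gamma<G_2$ | $1$ | $1$ |
| | $\gamma>G_2$ | $1$ | $\le n^{-1}$ |

## 5. Selection of tuning parameters

Fix $B$ and $K_{\max}$. Let the candidate penalties be $n^{-a}$, with $a$ in a fixed finite set $\mathcal G\subset(1/2,\infty]\setminus\{1\}$.

**Theorem 4.** *Under Assumption (i), Algorithm 1 has the following properties.*

*(a) Suppose $K$ is prespecified, Assumption (iii) holds, $\min\mathcal G<1$ and $0<\gamma<\tau_K$. Then w.h.p. the final fit discards all noise variables and lies within $n^{-1/2+o(1)}$ of $\bar C$.*

*(b) Suppose $\max\mathcal G>1$ and $\gamma>G_2$. Then $\widehat\lambda<1/n$ w.h.p., and the final fit keeps $p-o_p(p)$ variables, whether $K$ is prespecified or selected.*

*(c) Suppose Assumption (iii) holds for $K=2$, $K_{\max}\ge3$ and $\max\mathcal G<1$. Then the interval $(\max_{3\le K\le K_{\max}}\tau_K,\ G_2)$ is nonempty. For $\gamma$ in this interval, $\widehat K=2$ w.h.p., regardless of the number of mixture components.*

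For $K=2$, parts (a) and (b) meet at $\gamma=G_2$. As an example, let $M=\pm\mu\ne0$ with equal probabilities. The Appendix verifies Assumption (iii) and computes $G_2$. The critical dimension is
$$p^*=\big(E\big|\|\mu\|+Z\big|\big)^2\,\frac{n\log\log n}{\log n},\qquad Z\sim N(0,1).$$
Take the candidates $\lambda\in\{0,n^{-3/4}\}$ and fix $0<\delta<1$. The tuned procedure recovers exactly the support of $\mu$ w.h.p. when $p\sim(1-\delta)p^*$, and keeps almost every variable when $p\sim(1+\delta)p^*$. The untuned choice $\lambda=n^{-3/4}$ succeeds in both cases.

## 6. Discussion

This article shows that the bootstrap, rather than the estimator, is the first part of the procedure to fail as the dimension grows in this model. Splitting the data into three equal parts, in the manner of [13], avoids the failure in Theorem 4(b). The two training parts are independent samples, and the third estimates $D$ with error $O_p(n^{-1/2})$. For prespecified $K$ under Assumption (iii), Theorems 2 and 3(b) therefore show that splitting prefers $a<1$ to $a>1$ for every $0<\gamma<\infty$.

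The results are asymptotic, and the errors vanish only at logarithmic rates. They do not cover local optima or recentered resamples. For $K\ge3$ and $\tau_K<\gamma<G_2$, all candidate penalties have the same instability exponent, and identifying $\widehat\lambda$ would require the leading constants. Theorem 4(c) also does not assert that the true instability would identify the number of components.

## Appendix

**Assumptions:**

(i) The model of section 2 holds, with $p_0$, $K\ge2$ and the law of $M$ fixed, $p>p_0+K$ and $\log p=n^{o(1)}$. When $K$ is selected, read $K_{\max}$ for $K$.

(ii) Either $\lambda=n^{-a+o(1)}$ with $1/2<a<\infty$, or $\lambda=0$ and $a=\infty$.

(iii) For the law of the first $p_0+K$ coordinates, the maximizer $\bar C$ of $Pf_C$ over $K$ centers is unique up to relabeling, and the Hessian there is negative definite.

Assumption (iii) corresponds to Assumptions (ii) and (vi) of [12]. By rotation invariance, it forces $\bar C_{(j)}=0$ for $j>p_0$. Rotating into the first $p_0+K$ coordinates then gives two facts uniformly in $p$. Bounded sequences with $Pf_C\to G_K$ approach $\bar C$ up to labels, and
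$$Pf_{\bar C}-Pf_C\ge c\|C-\bar C\|^2\quad\text{when }\|C-\bar C\|\le c. \tag{1}$$

Below, $A$ ranges over the nonempty subsets of $\{i:w_i>0\}$, and $\pi(A)$ and $\rho(A)$ are defined as in section 3. Put
$$u(A)=\frac1n\sum_{i\in A}w_iX_i,\qquad t(A)=\frac{\log(1/\pi(A))}{\log n}\in[0,1],$$
and write $u_k=u(A_k)$ and $t_k=t(A_k)$. With its partition held fixed, $\widehat C$ maximizes a concave function. The optimality conditions give
$$\Big\{\sum_k(u_{kj}-\pi_k\widehat C_{kj})^2\Big\}^{1/2}\le\frac{\lambda_j}2,\qquad \pi_k|\widehat C_{kj}|\le|u_{kj}|, \tag{2}$$
and $\widehat C_{(j)}=0$ whenever $(\sum_ku_{kj}^2)^{1/2}<\lambda_j/2$. Finally, let $b_n=\sup\|M\|+2\sqrt{\log(np)}=n^{o(1)}$, so that $\max_{i,j}|X_{ij}|\le b_n$ w.h.p.

**Lemma A.1.** *For either kind of sample, w.h.p. $\|w\|^2\lesssim n$ and $\rho(A)\lesssim\log(e/\pi(A))$ for all $A$. For a bootstrap sample, $\rho(A)\le\{t(A)+o_p(1)\}\ell_n$ uniformly in $A$, and for fixed $0<t<1$ the number of indices with $w_i=\lfloor t\ell_n\rfloor$ is $n^{1-t+o_p(1)}$.*

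*Proof.* Only the bootstrap case needs proof. We have $P(w_i=r)\le1/r!$, and increasing functions of distinct multinomial counts are negatively correlated. Chebyshev's inequality gives $\sum_iw_ie^{w_i}\lesssim n$ w.h.p. Jensen's inequality, with probabilities proportional to $w_i$ on $A$, then gives $e^{\rho(A)}\lesssim1/\pi(A)$.

For $0<\delta<1$, the convex function $\varphi(x)=x^{(1-\delta)x}$ satisfies $\sup_nE\,w_1\varphi(w_1)<\infty$. The Markov and Jensen inequalities yield
$$(1-\delta)\rho(A)\log\rho(A)\le t(A)\log n+O_p(1)$$
uniformly in $A$. Since $\ell_n\log\ell_n\sim\log n$ and $\delta$ is arbitrary, the second bound on $\rho(A)$ follows.

For $r=\lfloor t\ell_n\rfloor$, we have $P(w_1=r)\sim e^{-1}/r!=n^{-t+o(1)}$ and $P(w_1=w_2=r)\sim P(w_1=r)^2$. Chebyshev's inequality gives the last claim. □

Let $N_h(v)=\{\sum_j(|v_j|-h)_+^2\}^{1/2}$. This function is 1-Lipschitz in $v$ and nonincreasing in $h$.

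**Lemma A.2.** *Let $s=s_n\ge0$ be deterministic. W.h.p., for all $A$ and all $h\ge s\sqrt{\rho\pi/n}$, where $\rho=\rho(A)$ and $\pi=\pi(A)$,*
$$\frac{N_h(u(A))}{\sqrt\pi}\le e^{-s^2/4}\sqrt{\frac{\rho p}{n}}+c\sqrt\pi\log\frac e\pi .$$

*Proof.* Given $w$, write $u(A)=n^{-1}\sum_{i\in A}w_iM_i+\sqrt{\rho\pi/n}\,g_A$ with $g_A\sim N(0,I_p)$. The first term has norm at most $c\pi$. Since $E(|Z|-s)_+^2\le e^{-s^2/2}$, Gaussian concentration gives
$$N_s(g_A)\le\sqrt p\,e^{-s^2/4}+2\sqrt{|A|\log(en/|A|)}$$
for all $A$, except with probability at most $\sum_{r=1}^n(en/r)^{-r}\to0$. Now use $|A|\le n\pi$ and Lemma A.1. □

**Lemma A.3.** *Condition on weights with at least $K$ nonzero entries. The preliminary fit is almost surely unique up to labels. If its clusters are labeled by their smallest indices, the joint law of its centers is invariant under rotations of the noise variables. Moreover, $P(\omega_j\le xn^{-1/2})\le x$ for every $j$ and $x>0$, and $\max_j\omega_j\le\sqrt Kb_n$ w.h.p.*

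*Proof.* The preliminary partition maximizes $\sum_k\|u(A_k)\|^2/\pi(A_k)$, and its centers are the cluster means. Distinct partitions give distinct quadratic forms in the data, so the best partition is almost surely unique. It has $K$ cells, because refinement cannot lower the criterion. A rotation of the noise variables preserves this partition and the law of the data, which proves the invariance.

The overall mean $P_wx_j$ is a convex combination of the $\widetilde C_{kj}$, so $\omega_j\ge|P_wx_j|$. Given the $M_i$, this mean is normal with variance at least $1/n$. The upper bound holds because $|\widetilde C_{kj}|\le\max_i|X_{ij}|$. □

**Lemma A.4.** *Condition on weights with $\|w\|^2\lesssim n$. For tuples of at most $K$ centers,*
$$E\sup_{\max_k\|C_k\|\le R}|(P_w-P)f_C|\lesssim\frac{R\sqrt p+R^2}{\sqrt n}.$$
*Under Assumption (iii) and $p\le n$, with $\|\cdot\|_1$ the entrywise norm,*
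$$E\sup_{\|C-\bar C\|\le1,\ \|C-\bar C\|_1\le r}|(P_w-P)(f_C-f_{\bar C})|\lesssim r\sqrt{\frac{\log n}n}.$$

*Proof.* Maurer's inequality [9] states that if $|F_i(C)-F_i(C')|\le\|\phi_i(C)-\phi_i(C')\|$ for all $C,C'$, then
$$E\sup_C\sum_i\sigma_iF_i(C)\le\sqrt2\,E\sup_C\sum_{i,k}\sigma_{ik}\phi_{ik}(C)$$
for independent random signs. Let $C^0$ be $0$ in the first case and $\bar C$ in the second. After symmetrization, apply the inequality to $F_i=w_i(f_C-f_{C^0})(X_i)$ and
$$\phi_{ik}=w_i\{2\langle X_i,C_k-C_k^0\rangle-\|C_k\|^2+\|C^0_k\|^2\}.$$
Absolute values cost a factor of two, since both classes contain the zero function. The claims follow from the bounds $E\|\sum_i\sigma_iw_iX_i\|\lesssim\sqrt{np}$, $E\|\sum_i\sigma_iw_iX_i\|_\infty\lesssim\sqrt{n\log p}$ and $E|\sum_i\sigma_iw_i|\lesssim\sqrt n$. □

**Proof of Theorem 1.** First we bound the contribution of each cluster. Put $h=\lambda/(2Kb_n)$ and
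$$y_k=2\langle u_k,\widehat C_k\rangle-\pi_k\|\widehat C_k\|^2-2h\|\widehat C_k\|_1 .$$
By Lemma A.3, $V(\widehat C)\le\sum_ky_k$ w.h.p. An empty cluster has $y_k\le0$. For any other cluster, maximizing over its center gives $y_k\le N_h(u_k)^2/\pi_k$. Lemma A.2 with $s=0$ yields
$$\sqrt{(y_k)_+}\le\frac{\|u_k\|}{\sqrt{\pi_k}}\le\sqrt{\frac{\rho_kp}{n}}+c\sqrt{\pi_k}\log\frac e{\pi_k}. \tag{3}$$
For a bootstrap sample, $\rho_kp/n\le\{t_k+o_p(1)\}\gamma_n$ by Lemma A.1.

Suppose $\theta<1$ and $t_k\ge\theta+\delta$ for a fixed $\delta>0$. Then $\sqrt{\rho_k\pi_k/n}\le n^{-a-\delta/2+o(1)}$, whereas $h=n^{-a+o(1)}$. Lemma A.2 with $s=n^{\delta/4}$, together with $\log p=n^{o(1)}$, shows that
$$y_k\le o_p(1)\quad\text{whenever }t_k\ge\theta+\delta. \tag{4}$$
For $\theta=1$ this case cannot occur. Hence a cluster of vanishing weight satisfies
$$y_k\le\theta\gamma_n+o_p(1+\gamma_n). \tag{5}$$
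If $\gamma=\infty$, then (5) holds for every cluster.

Next we construct competing solutions. For $k\le K$, choose a population optimal $k$-tuple in the first $p_0+K$ coordinates. Its penalty is $O_p(\lambda\sqrt n)=o_p(1)$ by Lemma A.3. Taking $k=K$ gives, for either kind of sample,
$$V(\widehat C)\ge G_K-o_p(1). \tag{6}$$
For a bootstrap sample, suppose for the moment that $\lambda=0$ or that
$$\#\{j:\omega_j<n^{-\delta}\}=o_p(p)\quad\text{for every }\delta>0. \tag{7}$$
Fix $k<K$, $0<t<t'<\theta$ and $0<\delta<(\theta-t')/2$. By Lemma A.1, we can w.h.p. use $w$ alone to choose $K-k$ disjoint sets of $b=\lceil n^{1-t'}\rceil$ indices, all of multiplicity $r=\lfloor t\ell_n\rfloor$. Let $J=\{j:\omega_j\ge n^{-\delta}\}$, or let $J$ contain all coordinates if $\lambda=0$. Give each chosen set $A$ the center $b^{-1/2}(g_A)_J$, where $g_A=b^{-1/2}\sum_{i\in A}\epsilon_i$ and coordinates outside $J$ are set to zero.

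The Cauchy–Schwarz inequality gives $\|(g_A)_{J^c}\|^2\le|J^c|^{1/2}\|g_A\|_4^2=o_p(p)$. The contribution of $A$ before the penalty is therefore
$$\frac rn\|(g_A)_J\|^2+O_p\big(\pi(A)\sqrt{p/b}\big)=t\gamma_n+o_p(1+\gamma_n).$$
The center adds at most $\lambda n^\delta b^{-1/2}\|g_A\|_1$ to the penalty. This is at most $(p/n)\,n^{\delta-(\theta-t')/2+o_p(1)}=o_p(\gamma_n)$.

Assign the remaining observations to the population optimal $k$-tuple. They contribute $G_k+o_p(1)$, because the chosen sets have vanishing weight and are independent of the data. Letting $t\uparrow\theta$, we obtain
$$V(\widehat C)\ge\max_{k\le K}\{G_k+(K-k)\theta\gamma_n\}-o_p(1+\gamma_n). \tag{8}$$
If $\gamma\le\tau_K$, then (8) follows from (6) without using (7).

We now deduce the theorem from (8). Label the clusters in order of decreasing weight. If $\gamma=\infty$, then $y_1\le o_p(\gamma_n)$ by (3). Comparing (5) with (8) gives $y_k=\{\theta+o_p(1)\}\gamma_n$ for all $k\ge2$, and we set $\kappa=1$.

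If $\gamma<\infty$, choose $\eta_n\to0$ with $\eta_n\ge1/\log n$ and $p/n=o(\eta_n^2)$. Let $\kappa$ count the clusters with $\pi_k\ge\eta_n$. By (2) and (3), all nonempty clusters satisfy $\|u_k\|\lesssim\sqrt{\pi_k}$ and $\|\widehat C_k\|\lesssim\pi_k^{-1/2}$. The clusters $k>\kappa$ therefore contribute $o_p(1)$ when reassigned to $\widehat C_1$. Lemma A.4 with $R=1/\eta_n$ gives
$$\sum_{k\le\kappa}y_k\le Pf_{(\widehat C_1,\ldots,\widehat C_\kappa)}+o_p(1)\le G_\kappa+o_p(1). \tag{9}$$
Together, (5), (8) and (9) force $\kappa\in\mathcal K(\theta\gamma)$ w.h.p. They also force equality up to $o_p(1)$ in (9), and $y_k=\theta\gamma+o_p(1)$ for $k>\kappa$.

For $2\le k\le\kappa$ we have $t_k\to0$, so (3) gives $y_k\le o_p(1)+c\sqrt{\pi_k}$. Reassigning this cluster to $\widehat C_1$ as well shows that
$$G_{\kappa-1}\ge G_\kappa-c\sqrt{\pi_k}-o_p(1).$$
Thus $\pi_k$ is bounded below and $\widehat C_k$ is bounded, which proves (a). For the original sample, $\rho_kp/n\to0$. The same argument applies with $\theta\gamma$ replaced by zero and (8) by (6).

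If $\kappa<K$, then $\gamma>0$ and $y_k=\{\theta+o_p(1)\}\gamma_n$ for $k>\kappa$. By (3), $\rho_k\ge\{\theta-o_p(1)\}\ell_n$, and by (4), $t_k\le\theta+o_p(1)$. Lemma A.1 now gives the first two claims of (b). The third follows from $y_k\le2\|u_k\|\|\widehat C_k\|$ and (3).

Finally we verify (7) for $\gamma>\tau_K$. The theorem is already proved for $\lambda=0$, so w.h.p. some preliminary center has squared norm at least $pn^{-o_p(1)}$. Its first $p_0$ coordinates contribute at most $p_0b_n^2=n^{o(1)}$, while $p\ge n^{1-o(1)}$. Let $v$ be the longest of the noise parts of the preliminary centers. Then $\|v\|^2\ge pn^{-o_p(1)}$, and the direction of $v$ is uniform by Lemma A.3. For each noise coordinate,
$$P\big(|v_j|\le x\|v\|/\sqrt{p-p_0}\big)\le x .$$
Taking $x=n^{-\delta/2}$ and applying Markov's inequality proves (7). □

**Proof of Theorem 2.** In both cases $p=o(n)$. By Theorem 1, $\widetilde C$ and $\widehat C$ converge in probability to $\bar C$ after relabeling. Put $\zeta=(\log n)^2/\sqrt n$. Apply Lemma A.4 and Markov's inequality at the $O(\log n)$ dyadic radii between $\zeta$ and $2\sqrt{Kp}$. This gives, w.h.p.,
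$$|(P_w-P)(f_C-f_{\bar C})|\le\zeta(\|C-\bar C\|_1+\zeta)\quad\text{for all }\|C-\bar C\|\le1. \tag{10}$$
From (1) and (10), $\|\widetilde C-\bar C\|\lesssim\zeta\sqrt p$. The noise part of each preliminary center has a uniform direction, so $\max_{j>p_0}\omega_j\lesssim\zeta\sqrt{\log n}$ w.h.p. Hence $\lambda_j\ge n^{-1/2+\delta}$ for all $j>p_0$, where $\delta=(1-a)/2$. If $\bar C_{(j)}\ne0$, then $\lambda_j\lesssim\lambda\le\zeta$.

Let $s=\sum_{j>p_0}\|\widehat C_{(j)}\|$. The inequality $V(\widehat C)\ge V(\bar C)$, combined with (1) and (10), yields
$$\|\widehat C-\bar C\|^2+n^{-1/2+\delta}s\lesssim\zeta(\|\widehat C-\bar C\|+s+\zeta).$$
It follows that $\|\widehat C-\bar C\|_1\lesssim\zeta$.

Let $\bar\psi$ be the assignment defined by $\bar C$, and let $H$ be the set where two scores of $\bar C$ differ by at most $c\zeta b_n$. For $c$ large enough, $\psi=\bar\psi$ on $\{\|x\|_\infty\le b_n\}\setminus H$. Each difference of scores has a bounded density, so $P(H)\lesssim\zeta b_n$ and $P_w(H)=O_p(\zeta b_n)$. For $j>p_0$,
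$$|u_{kj}|\le|P_w\{x_j\mathbf 1(\bar\psi=k)\}|+b_nP_w(H).$$
Given $w$ and the first $p_0$ variables, the expression inside the first absolute value on the right is centered normal with variance $O(1/n)$. Thus $\max_{k,\,j>p_0}|u_{kj}|\le n^{-1/2+o_p(1)}$, and the optimality conditions give $\widehat C_{(j)}=0$ for all $j>p_0$.

Two such fits can disagree on a pair only if one of its points lies in $H$ or has $\|x\|_\infty>b_n$. Both $D$ and $\widehat S$ are therefore $O_p(\zeta b_n)$. □

**Proof of Theorem 3.** Suppose that $a>1$, or that the sample is a bootstrap sample with $\gamma>\tau_K$. By Lemma A.3 or (7), respectively, there is $\delta>0$ such that
$$J_0=\{j:\lambda_j\le n^{-1/2-\delta}\}$$
has $p-o_p(p)$ elements. Also $p\log n/n=\gamma_n\log\log n\to\infty$, which will permit union bounds over all clusters.

(a) If $j\in J_0$ is discarded, (2) gives $|u_{1j}|\le n^{-1/2-\delta}$, where $\pi_1\ge1/K$. Fix a set $A$ with $\pi(A)\ge1/K$. Given $w$ and the $M_i$, the coordinates of $u(A)$ are independent normals with variance at least $1/(Kn)$. For fixed $\eta>0$, the probability that some such $A$ has $\eta p$ coordinates this small is at most
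$$2^{n+p}(\sqrt Kn^{-\delta})^{\eta p}\to0 .$$

(b) Let $\gamma<\infty$. We show that $\widehat S=n^{-o_p(1)}$ on the event that at least one of the two fits has $\kappa\ge2$. By Theorem 1, this event holds w.h.p. when $\theta\gamma<G_2$. By symmetry, let it be the first fit, with centers $\widehat C_k$ and clusters $A_k$. Write $w,w',w''$ for the three weight vectors and $L$ for the span of the centers of the second fit.

We first show that $\widehat C_1-\widehat C_2$ is not too close to $L$. The Cauchy–Schwarz inequality gives $|A_1|\gtrsim n$. Since $A_1$ is independent of $w'$, w.h.p. at least a quarter of its indices have $w_i'=0$.

Condition on $w$, $w'$, all $M_i$, and the $\epsilon_i$ with $w'_i>0$. This fixes $L$. Take fixed disjoint sets $A,A'$ such that $A$ contains at least $cn$ indices with $w_i'=0$. Then
$$\Delta(A,A')=u(A)/\pi(A)-u(A')/\pi(A')$$
is normal with covariance $\sigma^2I_p$, where $\sigma^2\ge c/n$. For a fixed coordinate set $J$ with $|J|\ge p/2$, the distance from $\Delta_J$ to $L_J$ is the norm of a spherical normal vector of dimension $q\ge p/3$. For standard normal $g\in R^q$ and any $v$, we have $P(\|g+v\|\le x\sqrt q)\le(2x)^q$. Since $n/p\lesssim\ell_n$, it follows that for fixed $0<\eta<\delta$ and large $n$,
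$$P\{{\rm dist}(\Delta_J,L_J)\le2n^{-\eta}\}\le n^{-\eta p/6}.$$
A union bound over at most $4^n2^p$ triples shows that the distance exceeds $2n^{-\eta}$ w.h.p. for $(A_1,A_2,J_0)$. By (2), the vectors $\widehat C_1-\widehat C_2$ and $\Delta(A_1,A_2)$ differ on $J_0$ by $O(\sqrt p\,n^{-1/2-\delta})=o(n^{-\eta})$ in norm. Hence, w.h.p.,
$${\rm dist}(\widehat C_1-\widehat C_2,L)\ge\beta:=n^{-\eta}. \tag{11}$$

Next we turn (11) into disagreement. Let $W$ be the span of the centers of both fits. Both assignments depend only on the projection onto $W$, and $\dim W\le2K$. Choose a unit vector $e\in W\cap L^\perp$ with $\langle\widehat C_1-\widehat C_2,e\rangle\ge\beta$. Sorting the numbers $\langle\widehat C_k,e\rangle$ splits $\{1,\ldots,\kappa\}$ into nonempty sets $U,U'$ such that $\langle\widehat C_k-\widehat C_l,e\rangle\ge\beta/K$ for $k\in U$ and $l\in U'$.

Let $F(x)$ be the largest score over $U$ minus the largest score over $U'$. Its Lipschitz constant is bounded. It is nonnegative at the centers in $U$ and nonpositive at those in $U'$, so it vanishes at some $x_0$ in their convex hull. Then
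$$F(x_0+e)\ge2\beta/K,\qquad F(x_0-e)\le-2\beta/K .$$
The centers with $k>\kappa$ have diverging norms and attract no point of a bounded set. Therefore, for a ball $Q\subset W$ of radius $c\beta$ around $x_0$, the first fit separates every point of $Q+e$ from every point of $Q-e$.

The second assignment is invariant under translation by $e$, and it is constant on a set $Q'\subset Q$ holding at least $1/K$ of the volume. The fits thus disagree on $(Q'+e)\times(Q'-e)$. The projection of $X$ onto $W$ has a density bounded below on bounded sets, uniformly in $W$. Consequently $d(\psi_1,\psi_2)\gtrsim\beta^{4K}$. As $\eta$ is arbitrary, $d(\psi_1,\psi_2)=n^{-o_p(1)}$.

W.h.p. at least $n/20$ indices satisfy $w_i=w_i'=0<w_i''$. Given the weights, these observations are independent of both fits. Their proportion of disagreeing pairs is a U-statistic with conditional mean $d(\psi_1,\psi_2)$ and variance $O(1/n)$. Hence $\widehat S\ge c\,d(\psi_1,\psi_2)-O_p(n^{-1/2})$, as required.

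For two independent samples and $a>1$, Theorem 1 gives $\kappa=K$. Conditioning on the second sample and the $M_i$ proves (11) in the same way, and so $D=n^{-o_p(1)}$.

(c) We work on the event that both fits have $\kappa=1$, which holds w.h.p. when $\theta\gamma>G_2$. In either fit, $\|\widehat C_1\|\lesssim\sqrt{\gamma_n}$ by (2) and (3), while $\|\widehat C_k\|\ge\sqrt{\gamma_n}\,n^{\theta/2-o_p(1)}$ for $k\ge2$. A point assigned to center $k\ge2$ must have a component of at least
$$(\|\widehat C_k\|-\|\widehat C_1\|)/2\ge n^{\theta/3}$$
along $\widehat C_k-\widehat C_1$. Observations absent from a resample are independent of its fit. By the Gaussian tail bound, w.h.p. all of them are assigned to its first center.

Let $E$ and $E'$ be the sets of indices in $\{1,\ldots,n\}$ that the two fits assign outside their first clusters. By the preceding paragraph, Theorem 1(b) and the fact that all multiplicities are $O_p(\ell_n)$, both sets have size $n^{1-\theta+o_p(1)}$. Every disagreeing pair meets $E\cup E'$. The number of draws from this set in the third sample is binomial with mean $|E\cup E'|$, so $\widehat S\le n^{-\theta+o_p(1)}$.

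If $a<1$, then $|E|\to\infty$ in probability. Since $E$ is independent of $w'$, w.h.p. at least a quarter of its indices have $w'_i=0$, and these lie outside $E'$. The fits disagree on every pair with one index in $E\setminus E'$ and the other outside $E\cup E'$. The third sample contains $n^{2-\theta+o_p(1)}$ such pairs, which gives the matching lower bound. □

**Proof of Theorem 4.** There are finitely many candidates and replicates, so the preceding bounds hold for all of them simultaneously.

In (a), candidates with $a<1$ have $\widehat S\le n^{-1/2+o_p(1)}$ by Theorem 2. Those with $a>1$ have $\widehat S=n^{-o_p(1)}$ by Theorem 3(b), since $\gamma<\tau_K\le G_2$. W.h.p. every replicate votes for some $a<1$, and Theorem 2 applies to the final fit.

In (b), fix any $K$. Candidates with $a>1$ have $\widehat S\le n^{-1+o_p(1)}$. For $a<1$, the two events treated in the proofs of Theorem 3(b) and (c) cover all cases, and $\gamma>\tau_K$. Hence $\widehat S\ge n^{1-2a-o_p(1)}$, where $1-2a>-1$. W.h.p. every replicate votes for some $a>1$, and Theorem 3(a) applies to the final fit.

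In (c), Lemma 3.1 gives $\tau_K\le G_K/(K-1)<G_2$ for $K\ge3$. For $\gamma$ in the stated interval, Theorem 2 gives $\widehat S(2,\lambda)\le n^{-1/2+o_p(1)}$, and Theorem 3(b) gives $\widehat S(K,\lambda)=n^{-o_p(1)}$ for $K\ge3$. W.h.p. every vote is for $K=2$. □

**Verification of the example.** Uniqueness for mixtures of this kind is studied in [14], and we include a direct argument. For a unit vector $e$, let $T=\langle X,e\rangle$, $t=|\langle\mu,e\rangle|$ and $m_t=E|T|=E|t+Z|$. The function $m_t$ has a positive derivative for $t>0$.

The density of $|T|$ has logarithmic derivative $-x+t\tanh(tx)$, which is concave on $[0,\infty)$ and vanishes at zero. The density thus increases up to its mode and is log-concave afterwards, so its hazard rate is increasing and nonconstant. It follows that the hazard $r_0$ at zero satisfies $r_0m_t<1$, and that the mean residual life is at most $m_t$. Integrating the latter bound gives $E(|T|-z)_+\le m_te^{-z/m_t}$.

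An optimal pair consists of the means of a half-space $\{T>y\}$, $y\ge0$, and of its complement, and both means are parallel to $e$. Write $P(|T|>y)=e^{-x}$. Taking $z=m_tx$ gives $E|T|\mathbf 1(|T|>y)\le m_te^{-x}(1+x)$. The explained variance is therefore
$$\frac{\{E|T|\mathbf 1(|T|>y)\}^2}{e^{-x}(2-e^{-x})}\le m_t^2\,\frac{(1+x)^2}{2e^x-1}\le m_{\|\mu\|}^2 .$$
Equality holds exactly when $x=0$ and $t=\|\mu\|$. Thus $G_2=m_{\|\mu\|}^2$, and the unique optimal pair is $\pm m_{\|\mu\|}\mu/\|\mu\|$.

For centers $z\pm v$,
$$Pf_C=2E|\langle X-z,v\rangle|-\|z\|^2-\|v\|^2 .$$
This function is smooth for $v\ne0$ and even in $z$, so its Hessian at the optimum is block diagonal. The $z$ block is negative definite because $r_0m_{\|\mu\|}<1$. At $z=0$ the function equals $2\|v\|m_{\|\mu\|\cos\alpha}-\|v\|^2$, where $\alpha$ is the angle between $v$ and $\mu$. Hence the $v$ block is negative definite as well. □

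## References

[1] Ben-David, S., von Luxburg, U., and Pál, D. (2006), "A Sober Look at Clustering Stability," *Conference on Learning Theory*, 5-19.

[2] Ding, X., Xie, J., Yu, L., and Zhou, W. (2023), "Extreme Eigenvalues of Sample Covariance Matrices under Generalized Elliptical Models with Applications," arXiv preprint.

[3] El Karoui, N., and Purdom, E. (2016), "The Bootstrap, Covariance Matrices and PCA in Moderate and High-dimensions," arXiv:1608.00948.

[4] Fang, Y., and Wang, J. (2012), "Selection of the Number of Clusters via the Bootstrap Method," *Computational Statistics and Data Analysis*, **56**, 468-477.

[5] Haslbeck, J., and Wulff, D. (2020), "Estimating the Number of Clusters via a Corrected Clustering Instability," *Computational Statistics*, **35**, 1879-1894.

[6] Hennig, C. (2007), "Cluster-wise Assessment of Cluster Stability," *Computational Statistics and Data Analysis*, **52**, 258-271.

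[7] Kulis, B., and Jordan, M. (2012), "Revisiting k-means: New Algorithms via Bayesian Nonparametrics," *International Conference on Machine Learning*.

[8] Levrard, C. (2018), "Sparse Oracle Inequalities for Variable Selection via Regularized Quantization," *Bernoulli*, **24**, 271-296.

[9] Maurer, A. (2016), "A Vector-contraction Inequality for Rademacher Complexities," *Algorithmic Learning Theory*, 3-17.

[10] Pollard, D. (1981), "Strong Consistency of K-means Clustering," *The Annals of Statistics*, **9**, 135-140.

[11] Raymaekers, J., and Zamar, R. (2022), "Regularized K-means through Hard-thresholding," *Journal of Machine Learning Research*, **23**.

[12] Sun, W., Wang, J., and Fang, Y. (2012), "Regularized k-means Clustering of High-dimensional Data and Its Asymptotic Consistency," *Electronic Journal of Statistics*, **6**, 148-167.

[13] Wang, J. (2010), "Consistent Selection of the Number of Clusters via Cross Validation," *Biometrika*, **97**, 893-904.

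[14] Yamamoto, W., and Shinozaki, N. (2000), "On Uniqueness of Two Principal Points for Univariate Location Mixtures," *Statistics and Probability Letters*, **46**, 33-42.
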